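# Compression for Quadratic Similarity Queries: The High-Rate Loss of Shape-Gain Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the compression of a standard Gaussian vector for quadratic similarity queries without false negatives, where the query is an independent standard Gaussian vector. Steiner, Dempfle, Ingber and Weissman proposed shape-gain quantizers for this task, with one spherical code serving all gains, and left their optimality at high rates open.

For every blocklength $n\ge2$ and threshold $D>0$, we show that the least false positive probability with $M$ signatures is asymptotic to a constant times $M^{-1/n}$. The constant is strictly larger for shape-gain quantizers. If the rate tends to infinity first and the blocklength second, the additional signature length tends to $3/2+\gamma$ nats, about $2.997$ bits, for every fixed $0<D<2$. Here $\gamma$ is Euler's constant. In the same regime we find the unrestricted optimum explicitly, and we show that quantizing the gain by the Lloyd–Max rule costs a positive rate per symbol.

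## I. Introduction

A database that is too large to scan can often be searched through short signatures of its entries. A signature must never rule out an entry that is similar to the query, and it should rule out as many other entries as possible.

Ingber, Courtade and Weissman [1] determined the identification rate and exponent of this problem for Gaussian data. Steiner et al. [2] gave finite blocklength bounds and an implementable scheme, and transform-based schemes followed in [3]. The scheme of [2] quantizes the gain of a vector by the Lloyd–Max rule and its shape by a spherical code. Its authors leave open whether it has a high-rate guarantee like the one known in source coding [4]. They also note that Lloyd–Max quantization has no optimality guarantee here.

We answer both questions at high rates. The shape-gain architecture is suboptimal in every dimension $n\ge2$. For $0<D<2$, its loss converges as $n\to\infty$ to about three bits for the entire signature, whereas the Lloyd–Max loss grows at least linearly in $n$. Most of the three bits have a geometric cause. Near-similar queries tend to lie on the side of a cell that faces the origin, so a good cell tapers in that direction, while small shape-gain cells are prisms.

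The localization and random coding arguments follow Zador [5], [6]. The point density mismatch of product codes is familiar from polar quantization [7], and partitions by successive random balls appear in [8]. Our converse needs a bound on partial coverings by arbitrary sets of given mean width. The closest published results concern equal balls [9] and antipodal caps [10], and the latter uses Šidák's inequality. We use a one-sided version whose centroid condition comes from Szarek and Werner [11]. The Gaussian perturbation in that proof was suggested by [12].

The remainder of this section fixes notation. Section II reduces the problem to two geometric constants, which Sections III and IV bound from above and below. Section V contains the main result, and Section VI concludes.

### A. Problem Setting

Let $\mathbf X,\mathbf Y$ be independent vectors in $\mathbb R^n$ with standard Gaussian density $p$. Put $m=n-1$ and $s=\sqrt{nD}$. Two vectors are *similar* if their distance is at most $s$.

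A signature assignment is a Borel partition of $\mathbb R^n$ into at most $M$ cells, and $A(\mathbf x)$ denotes the cell of $\mathbf x$. The best query function without false negatives answers `maybe` exactly on $\Gamma^D(A(\mathbf x))$, the union of the balls of radius $s$ centered in the cell. Its false positive probability is $\mathrm E\,F(\mathbf X,A(\mathbf X))$, where

$$F(\mathbf x,A)=\Pr\{\mathbf Y\in\Gamma^D(A),\ \|\mathbf Y-\mathbf x\|>s\}.$$

**Definition 1.** A *shape-gain quantizer* partitions $\|\mathbf x\|$ into $M_G$ cells and, separately, $\mathbf x/\|\mathbf x\|$ into $M_S$ cells, with $M_GM_S\le M$. Let $P(M)$ be the infimum of the false positive probability over all assignments, and $P_{SG}(M)$ its infimum over shape-gain quantizers.

### B. Geometry Basics

We write $|A|$ for volume or area, $\mathcal S$ for the unit sphere of $\mathbb R^n$, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. Recall that $\omega_d^{1/d}\sim\sqrt{2\pi e/d}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

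For bounded $A\subset\mathbb R^d$, let $h_A(\mathbf u)=\sup_{\mathbf x\in A}\langle\mathbf x,\mathbf u\rangle$. Half of the mean width of $A$ is $w(A)=\mathrm E\,h_A(\Theta)$, where $\Theta$ is a uniform unit vector. Urysohn's inequality [13] states that

$$|A|\le\omega_d\,w(A)^d.\tag{1}$$

### C. Partitions and Their Cost

For a finite measure $\mu$ of bounded support on $\mathbb R^d$ and $\mathbf x\in A$, define the cost

$$\psi_\mu(\mathbf x,A)=\int h_{A-\mathbf x}(\mathbf u)\,\mu(d\mathbf u).$$

It is nonnegative and increases with $A$. For a box $B$, let

$$J_B(M)=\Big(\frac M{|B|}\Big)^{1/d}\inf\frac1{|B|}\int_B\psi_\mu(\mathbf x,A(\mathbf x))\,d\mathbf x,$$

with the infimum over partitions of $B$ into at most $M$ cells. Covering another box $B'$ by small homothetic copies of a partitioned $B$ gives $\limsup_MJ_{B'}(M)\le\inf_MJ_B(M)$. Hence

$$J(\mu)\triangleq\lim_MJ_B(M)=\inf_MJ_B(M)\tag{2}$$

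exists and does not depend on $B$. It is monotone, homogeneous and rotation invariant in $\mu$.

When $\mu$ is the law of $\mathbf V$, we write $J(\mathbf V)$. A change of variables gives $J(L\mathbf V)^d=|\det L|\,J(\mathbf V)^d$ for invertible diagonal $L$.

We set $W_d=J(\Theta)$, for which the cost is simply $w(A)$. By (1) and Jensen's inequality, $W_d\ge\omega_d^{-1/d}$. On the line, $J(V)=\mathrm E|V|/2$. Indeed, $\int_A(\sup A-x)\,dx$ and $\int_A(x-\inf A)\,dx$ are both at least $|A|^2/2$, with equality for intervals.

## II. High-Rate Analysis

### A. Local Approximation

Let $\mu_{\mathbf x}$ be the measure on $\mathcal S$ with density $s^mp(\mathbf x+s\mathbf u)$.

**Proposition 1.** Fix $n$ and $D>0$. If $\mathbf x\in A$ and $\delta=\operatorname{diam}A$, then $F(\mathbf x,A)=O(\min\{1,\delta\})$. For sets $A$ inside a fixed compact set, there is $c>0$ with

$$F(\mathbf x,A)\ge c\delta,\qquad F(\mathbf x,A)=(1+O(\delta))\,\psi_{\mu_{\mathbf x}}(\mathbf x,A).$$

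**Proposition 2.** Let $\mathcal K$ be a closed ball, a compact interval or a sphere, of dimension $d$. Let $\kappa_{\mathbf x}$ be measures on the unit tangent vectors at $\mathbf x$, with positive and jointly continuous densities. Write $\psi(\mathbf x)=\psi_{\kappa_{\mathbf x}}(\mathbf x,A(\mathbf x))$ and

$$Z=\Big(\int_{\mathcal K}J(\kappa_{\mathbf x})^{d/(d+1)}d\mathbf x\Big)^{(d+1)/d}.$$

For partitions of $\mathcal K$ into at most $M$ cells, with $M\to\infty$:

(a) If $|\mathcal K\setminus E_M|\to0$ and $\operatorname{diam}A(\mathbf x)\to0$ uniformly on $E_M$, then $\liminf M^{1/d}\int_{E_M}\psi\ge Z$.

(b) For each $\epsilon>0$, there are partitions with diameters $O(M^{-1/d})$ and $\limsup M^{1/d}\int_{\mathcal K}\psi\le Z+\epsilon$.

*Proofs:* See Appendix A. ∎

### B. The Two High-Rate Constants

The measure $p(\mathbf x)\mu_{\mathbf x}(d\mathbf u)\,d\mathbf x$ has total mass

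$$\nu=|\mathcal S|\,s^m(4\pi)^{-n/2}e^{-s^2/4},$$

which is the density of $\|\mathbf X-\mathbf Y\|$ at $s$. Completing the square shows that, after normalization, it is the law of $(\tilde{\mathbf X},\mathbf U)$, where

$$\tilde{\mathbf X}=\mathbf Z-\tfrac s2\mathbf U.\tag{3}$$

Here $\mathbf U$ is uniform on $\mathcal S$, and $\mathbf Z\sim N(0,\frac12I)$ is independent of it.

Let $q$ be the density of $\|\tilde{\mathbf X}\|$. Split $\mathbf U=(U_1,\mathbf U')$ into its components along and orthogonal to $\tilde{\mathbf X}$. Given $\|\tilde{\mathbf X}\|=r$, its law $\pi_r$ has density proportional to $e^{-sru_1}$. Define

$$\alpha(r)=\mathrm E_{\pi_r}|U_1|,\qquad\beta(r)=\mathrm E_{\pi_r}\|\mathbf U'\|,\qquad b=\int_0^\infty q\beta r\,dr,$$

$$A_G=\frac12\Big(\int_0^\infty\sqrt{q\alpha}\,dr\Big)^2,\qquad A_S=b\,W_m|\mathcal S|^{1/m}.$$

**Theorem 3 (High-Rate Formulas).** For $n\ge2$ and $D>0$, we have $M^{1/n}P(M)\to C$ and $M^{1/n}P_{SG}(M)\to C_{SG}$ as $M\to\infty$, where

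$$C^n=\nu^n|\mathcal S|\Big(\int_0^\infty\big(r^mq^nJ(\pi_r)^n\big)^{\frac1{n+1}}dr\Big)^{n+1},\qquad C_{SG}^n=\nu^n\,\frac{n^n}{m^m}\,A_GA_S^m.\tag{4}$$

*Proof:* See Appendix B. ∎

## III. Achievability

We call a sequence of random vectors $\mathbf V=(V_1,V_2\Theta)\in\mathbb R\times\mathbb R^m$ *conical* if each pair $(V_1,V_2)$ is bounded and independent of $\Theta$, and

$$V_2\ge0,\qquad\mathrm EV_1=\mathrm EV_2=1,\qquad\mathrm E|V_1-V_2|=O(n^{-1/2}).$$

Appendix E shows that $\pi_r$ has this form, after a diagonal scaling, at the radii that matter.

**Proposition 4.** (a) For every $m\ge1$, $\omega_mW_m^m\le(1+1/m)^{m+1}$.

(b) For conical $\mathbf V$, $J(\mathbf V)^n\le(e^{-\gamma}+o(1))\,n/\omega_m$ as $n\to\infty$.

Both constructions use a Poisson process of uniformly bounded sets, together with a grid for the remaining points. In a large box, the number of sets per unit volume converges in probability to the intensity. By Markov's inequality, it therefore suffices to bound the intensity and the expected cost of a point.

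### A. Partition by Growing Balls

For $\tau>0$, put $v(\tau)=(1+1/m)e^{\tau m/(m+1)}$. Place balls of volume $v(\tau)$ at the points of a Poisson process with intensity $d\mathbf z\,d\tau/v(\tau)$. The total spatial intensity is $1$.

Assign each point to the ball of least $\tau$ that contains it. This least $\tau$ is standard exponential. The cost is at most the radius of the ball, whose mean is

$$\omega_m^{-1/m}(1+1/m)^{1/m}\,\mathrm E\,e^{\tau/(m+1)}=\omega_m^{-1/m}(1+1/m)^{1+1/m}.$$

Keep only the balls with $\tau\le\tau_1$, and cut the uncovered set by a grid with $\epsilon$ cells per unit volume. A point is uncovered with probability $e^{-\tau_1}$. Letting $\tau_1\to\infty$ and then $\epsilon\to0$ proves (a).

### B. Partition by Truncated Cones

Attach the cone $\{(-t,\mathbf z):\|\mathbf z\|\le t\}$ to each point of a unit-intensity Poisson process in $\mathbb R^n$, and call $t$ the depth. Among the cones containing $\mathbf x$, select the one in which $\mathbf x$ has the least depth $T$. Then

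$$\Pr\{T>t\}=e^{-(t/t_0)^n},\qquad t_0=(n/\omega_m)^{1/n}.$$

Assign $\mathbf x$ to this cone if $t_-\le T\le t_+$, where $t_\pm=t_0(1\pm n^{-3/4})$. Its cell then lies between these two depths, so its cost is at most

$$T+\mathrm E\max_{t_-\le t\le t_+}t(V_2-V_1)=T+(t_+-t_-)\,\mathrm E(V_2-V_1)^+=T+O(t_0n^{-5/4}).$$

A point is left unassigned with probability at most $2e^{-n^{1/4}}$. Cut the unassigned set by a grid of side $2$, on which the cost is $O(\sqrt n)=O(t_0)$.

We have used $1+2^{-n}$ cells per unit volume, with expected cost at most $t_0\Gamma(1+1/n)+o(t_0/n)$. Since $\Gamma(1+1/n)^n\to e^{-\gamma}$, this proves (b). ∎

## IV. Converse

### A. A Bound on Partial Coverings

Inequality (1) alone leaves a constant-factor gap to Proposition 4. We close it by showing that sets of small mean width must overlap.

Let $H(y)=y+\varphi(y)/\Phi(y)$. This equals $\mathrm E[y-G\mid G\le y]$ for a standard normal $G$, and is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

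**Proposition 5.** For a standard Gaussian vector $\mathbf G$, finitely many unit vectors $\mathbf u_i$ and numbers $a_i>0$,

$$\Pr\{\langle\mathbf G,\mathbf u_i\rangle\le a_i\text{ for all }i\}\ge\prod_i\Phi(H^{-1}(a_i)).$$

**Proposition 6.** There is a sequence $\eta_m\to0$ with the following property. Let $K_i$ be finitely many Borel subsets of a box $B\subset\mathbb R^m$. Suppose that $w(K_i)\le w_i$, where $0<\max w_i\le4\min w_i$. Then

$$\frac{|\bigcup_iK_i|}{|B|}\le1-e^{-\lambda}+\eta_m,\qquad\lambda=\frac{\omega_m\sum_iw_i^m}{|B|}.$$

*Proofs:* See Appendix C. ∎

### B. Optimality of the Two Partitions

**Theorem 7 (Partition Constants).** As $n\to\infty$,

(a) $\omega_mW_m^m\to e$;

(b) $J(\mathbf V)^n\sim e^{-\gamma}n/\omega_m$ for conical $\mathbf V$.

*Proof:* See Appendix D. ∎

## V. The Loss of Shape-Gain Quantization

### A. Main Result

By Theorem 3, a false positive probability $\epsilon\to0$ requires $(1+o(1))(C/\epsilon)^n$ signatures, and similarly for $C_{SG}$. The additional signature length of the best shape-gain quantizer therefore tends to

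$$\Delta_n(D)=n\ln(C_{SG}/C)\quad\text{nats}.$$

**Theorem 8 (Shape-Gain Loss).** For every $n\ge2$ and $D>0$, we have $0<\Delta_n(D)<\infty$. For fixed $0<D<2$, as $n\to\infty$,

$$\Delta_n(D)\to\frac32+\gamma$$

and

$$C^n\sim\Big(\nu\sqrt{n/2}\Big)^n\cdot2\pi n\,e^{-\gamma-1/4}\,\frac{\sqrt{D(1+D)}}{2+D}.\tag{5}$$

*Proof:* See Appendix E. ∎

*Remark 1:* The proof splits the limit in two. Using prisms in place of truncated cones costs $2+\gamma-\ln2$ nats. Using one spherical code for all gains costs a further $\ln2-\frac12$.

### B. Comparison with the Practical Scheme

The scheme of [2] makes two further choices. It tests the query against the expansion of a thick spherical cap enclosing the cell, and it chooses the gain quantizer to minimize mean squared error. Let $\Omega(\theta)$ be the fraction of $\mathcal S$ in a cap of angle $\theta$.

**Theorem 9 (Additional Losses).** (a) Fix $n\ge2$ and $D>0$. Suppose that the enclosing caps have a common angle $\theta$, with $M_S\Omega(\theta)\to\vartheta$ as $M_S\to\infty$. With the best gain quantizer and rate allocation, the high-rate constant $C_{\rm cap}$ satisfies

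$$n\ln\frac{C_{\rm cap}}{C_{SG}}=\ln\frac{\vartheta}{\omega_mW_m^m}\ge\ln\vartheta-n\ln\Big(1+\frac1m\Big).$$

(b) Fix $0<D<2$ and put $\varrho=(2+D)/4$. Let $C_{LM}$ be the lower limit of $M^{1/n}$ times the least false positive probability of shape-gain quantizers whose gain quantizer minimizes mean squared error. Then

$$\liminf_{n\to\infty}\,\ln\frac{C_{LM}}{C_{SG}}\ge\frac{\varrho-1-\ln\varrho}6>0.$$

*Proof:* See Appendix F. ∎

For $n=25$ and the covering density $\vartheta\approx7.9035$ of the Leech lattice, part (a) gives a loss of more than $1.5$ bits per signature. For $D=0.1$, part (b) gives more than $0.04$ bits per *symbol* in the limit. The reason is that false positives at high rates come from gains near $\sqrt{\varrho n}$, while the Lloyd–Max levels concentrate near $\sqrt n$.

## VI. Conclusion

We determined the high-rate behavior of unrestricted and shape-gain compression for Gaussian similarity queries. For $0<D<2$, the shape-gain architecture loses $(3/2+\gamma+o(1))/n$ nats per symbol, so it is asymptotically optimal per symbol. This guarantee fails with a Lloyd–Max gain quantizer.

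All our limits send the rate to infinity first, so they do not conflict with the numerical results of [2] at moderate rates. The partitions of Section III are random, and we give no efficient encoder for them.

## Appendix A

*Proof of Proposition 1:* The upper bound holds because $p$ is bounded and a false positive requires $s<\|\mathbf Y-\mathbf x\|\le s+\delta$.

Let $\delta<s/2$ and $\mathbf x'\in A$. The ray from $\mathbf x$ in direction $\mathbf u$ leaves the ball of radius $s$ around $\mathbf x'$ at distance $s+\langle\mathbf x'-\mathbf x,\mathbf u\rangle+O(\delta^2)$. Thus $\Gamma^D(A)$ is star-shaped about $\mathbf x$, with radial function $s+h_{A-\mathbf x}(\mathbf u)+O(\delta^2)$. Polar integration gives $F=\psi_{\mu_{\mathbf x}}+O(\delta^2)$.

Choose $\mathbf x'\in A$ with $\|\mathbf x'-\mathbf x\|\ge\delta/3$. On compact sets the density of $\mu_{\mathbf x}$ is bounded below, so $\psi_{\mu_{\mathbf x}}(\mathbf x,\{\mathbf x,\mathbf x'\})\ge c\delta$. Both remaining claims follow for small $\delta$.

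For $\delta$ bounded away from zero they follow by compactness, since $F(\mathbf x,\{\mathbf x,\mathbf x'\})$ is continuous and positive for $\mathbf x'\ne\mathbf x$. ∎

*Proof of Proposition 2:* Choose disjoint closed boxes $B_1,\dots,B_k$ that cover all but volume $\epsilon^2$ of $\mathcal K$. On a sphere, lift them from tangent planes.

Costs are comparable to diameters. We can therefore take the boxes so small that, on $B_j$, volume and cost are within a factor $1\pm\epsilon$ of those for a flat box with a constant measure $\kappa_j$.

(a) For large $M$, each cell meeting $E_M$ meets at most one box. Let $M_j$ cells meet $E_M\cap B_j$, so that $\sum M_j\le M$. Restrict these cells to $E_M\cap B_j$, and cut $B_j\setminus E_M$ by a grid with at most $\epsilon M/k$ cells of diameter $O(M^{-1/d})$. The grid contributes $o(M^{-1/d})$ to the cost. Hence (2) gives

$$\int_{E_M\cap B_j}\psi\ge(1-O(\epsilon))\frac{J(\kappa_j)|B_j|^{1+1/d}}{(M_j+\epsilon M/k)^{1/d}}-o(M^{-1/d}).$$

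Sum over $j$, apply Hölder's inequality, and let $\epsilon\to0$.

(b) Distribute $(1-\epsilon)M$ cells among the boxes in proportion to $J(\kappa_j)^{d/(d+1)}|B_j|$. Fill each box with homothetic copies of one nearly optimal partition. Cut the remainder into at most $\epsilon M$ cells of diameter $O((\epsilon M)^{-1/d})$. The remainder costs $O(\epsilon^{2-1/d})M^{-1/d}$, and $\epsilon$ is arbitrary. ∎

## Appendix B

*Proof of Theorem 3:* We begin with unrestricted assignments. Apply Proposition 2 on a ball $\mathcal K$ of radius $\rho$, with $\kappa_{\mathbf x}=p(\mathbf x)\mu_{\mathbf x}$. Up to rotation,

$$\kappa_{\mathbf x}=\frac{\nu q(r)}{|\mathcal S|r^m}\,\pi_r,\qquad r=\|\mathbf x\|,$$

so $Z$ increases to $C$ as $\rho\to\infty$.

For the upper bound, use part (b) in $\mathcal K$ with $(1-\epsilon)M$ cells. Outside $\mathcal K$, quantize each $\arctan x_i$ uniformly, with at most $\epsilon M$ cells in total. These cells satisfy

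$$\min\{1,\operatorname{diam}A(\mathbf x)\}=O\big((\epsilon M)^{-1/n}(1+\|\mathbf x\|^2)\big).$$

Apply Proposition 1, and let $M\to\infty$, $\rho\to\infty$ and $\epsilon\to0$, in this order.

For the lower bound, take assignments whose false positive probability tends to zero. Intersect their cells with $\mathcal K$, which can only reduce $F$. Proposition 1 gives $\int_{\mathcal K}\operatorname{diam}A(\mathbf x)\,d\mathbf x\to0$, so Markov's inequality provides the sets $E_M$ of part (a). Propositions 1 and 2 give the lower bound $Z$, and we let $\rho\to\infty$.

Now consider a shape-gain cell of diameter $\delta$, with gain cell $I$ and shape cell $B$. Restrict the gains to $\mathcal I=[1/\rho,\rho]$. For two points $r\mathbf v$ and $r'\mathbf v'$ of the cell,

$$r'\mathbf v'-r\mathbf v=(r'-r)\mathbf v+r(\mathbf v'-\mathbf v)+O(\delta^2),$$

and $\mathbf v'-\mathbf v$ is tangent at $\mathbf v$ up to $O(\delta^2)$. The cost with respect to $\pi_r$ is therefore

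$$\mathrm EU_1^+\,(\sup I-r)+\mathrm EU_1^-\,(r-\inf I)+r\beta(r)\,\mathrm E\,h_{B-\mathbf v}(\Theta)+O(\delta^2),\tag{6}$$

where $\Theta$ is a uniform unit tangent vector at $\mathbf v$. This expression is integrated against $\nu q(r)\,dr\,d\mathbf v/|\mathcal S|$.

If the false positive probability tends to zero, then the diameters of both factors tend to zero in measure, as above. In particular $M_G,M_S\to\infty$. Applying Proposition 2(a) separately to $\mathcal I$ and $\mathcal S$ gives the lower bound

$$(1-o(1))\,\nu\Big(\frac{A_G(\mathcal I)}{M_G}+\frac{A_S(\mathcal I)}{M_S^{1/m}}\Big).\tag{7}$$

The argument $\mathcal I$ means that the integrals defining $A_G$ and $b$ are restricted to $\mathcal I$. By the inequality of arithmetic and geometric means, the bracket is at least

$$n\big(A_G(\mathcal I)A_S(\mathcal I)^m/(m^mM)\big)^{1/n}.$$

Letting $\rho\to\infty$ gives the lower bound $C_{SG}$.

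Equality holds asymptotically for suitable $M_G\asymp M^{1/n}$ and $M_S\asymp M^{m/n}$. For the upper bound, choose these sizes and use Proposition 2(b) on both factors, fixing the shape partitions before $\rho$. Reserve $\epsilon M_G$ arctangent levels for gains outside $\mathcal I$. Their contribution vanishes in the same order of limits as before. ∎

## Appendix C

*Proof of Proposition 5:* Let $K$ be the intersection of the half-spaces, and put $\mathbf c=\mathrm E[\mathbf G\mid\mathbf G\in K]$. The divergence theorem gives $\mathbf c=-\sum_i\ell_i\mathbf u_i$ with $\ell_i\ge0$. Since $\sum_i\ell_i\langle\mathbf c,\mathbf u_i\rangle=-\|\mathbf c\|^2$, some $j$ has $\langle\mathbf c,\mathbf u_j\rangle\le0$.

Let $K'$ be the intersection without the $j$th half-space. By induction, it suffices to show that

$$\Pr\{\mathbf G\in K\mid\mathbf G\in K'\}\ge\Phi(H^{-1}(a_j)).$$

We may assume that the left side is less than one, and write it as $\Phi(y)$.

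Marginals of log-concave functions are log-concave. Hence, given $\mathbf G\in K'$, the variable $\langle\mathbf G,\mathbf u_j\rangle$ has density $\varphi$ times a log-concave function. By Caffarelli's contraction theorem [14], such a variable has the law of $T(G)$ with $T$ increasing and $1$-Lipschitz. Here $T(y)=a_j$, so

$$a_j\le a_j-\langle\mathbf c,\mathbf u_j\rangle=\mathrm E[T(y)-T(G)\mid G\le y]\le H(y).$$

Thus $y\ge H^{-1}(a_j)$. ∎

*Proof of Proposition 6:* For $\lambda>\lambda_0$, the claim is trivial with error $e^{-\lambda_0}$. It therefore suffices to obtain an error $o(1)$ uniformly for $\lambda\le\lambda_0$.

Fix a large $t$, and rescale so that $\tau_i=m/w_i\in[t,4t]$. Tile space by translates of $B$ and extend the family periodically. Let $\mathbf z$ be uniform in $B$ and let $\mathbf G$ be an independent standard Gaussian vector. Then $\mathbf z+\mathbf G$ is uniform modulo the periods. We bound from below the probability that it is uncovered.

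*Step 1: a smoothed distance.* Define

$$a_i(\mathbf z)=\tau_i+\max_{\|\mathbf u\|=1}\big\{\langle\mathbf z,\mathbf u\rangle-\mathrm E\,h_{K_i}(\mathbf u+\mathbf G/w_i)\big\}.$$

The average of $\mathrm E\,h_{K_i}(\mathbf u+\mathbf G/w_i)$ over $\mathbf u$ is at most $w_i\sqrt{1+m/w_i^2}\le w_i+\tau_i/2$. Hence $w(\{a_i\le y\})\le w_i+y-\tau_i/2$ whenever this set is nonempty. By (1),

$$|\{a_i\le y\}|\le\omega_mw_i^m\,e^{\tau_iy-\tau_i^2/2}.$$

Put $\delta=t^{-2}$. Summing over the family, and integrating against $\varphi(y-\delta)$ for the second bound, gives

$$\Pr\{\text{some }a_i(\mathbf z)\le t/4\}\le\lambda e^{-t^2/4},\qquad\mathrm E\sum_i\Phi(\delta-a_i(\mathbf z))\le\lambda e^{4/t}.\tag{8}$$

*Step 2: each set nearly lies in a half-space.* Fix $\mathbf z$, let $\mathbf u_i$ attain the maximum above, and put

$$E_i=\{\mathbf g\in K_i-\mathbf z:\ \langle\mathbf g,\mathbf u_i\rangle>\delta-a_i\}.$$

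We claim that $\Pr\{\mathbf G\in E_i\}\le3m^{-1/3}$ for all $m\ge m_0(t)$.

Suppose not. Chebyshev's inequality gives $\Pr\{\|\mathbf G\|^2<m-m^{2/3}\}\le2m^{-1/3}$. Bounding the Gaussian density outside this ball gives

$$|E_i|\ge m^{-1/3}(2\pi)^{m/2}e^{(m-m^{2/3})/2}.$$

By (1), $w(E_i)\ge(1-o(1))\sqrt m$, and so $\mathrm E\,h_{E_i}(\mathbf G)\ge(1-o(1))m$. Since $\mathbf z+E_i\subset K_i$,

$$\mathrm E\,h_{K_i}(\mathbf u_i+\mathbf G/w_i)\ge\langle\mathbf z,\mathbf u_i\rangle+\delta-a_i+(1-o(1))\tau_i.$$

The left side equals $\langle\mathbf z,\mathbf u_i\rangle-a_i+\tau_i$. This is a contradiction for large $m$.

*Step 3: distant sets.* Let $d_i$ be the distance from $\mathbf z$ to the convex hull of $K_i$. For $y\ge0$, inequality (1) gives $|\{d_i\le y\}|\le\omega_mw_i^me^{4ty}$.

Fix $L>0$, and call $K_i$ *near* if $d_i\le L$. The expected number of near sets is at most $\lambda e^{4tL}$. Every other set is separated from $\mathbf z$ by a hyperplane at distance $d_i$, so it contains $\mathbf z+\mathbf G$ with conditional probability at most $\Phi(-d_i)$. These probabilities have expected sum at most $\lambda\int_L^\infty\varphi(y)e^{4ty}dy$.

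*Step 4: conclusion.* As $a\to\infty$, we have $a(a-H^{-1}(a))\to0$. Consequently,

$$-\ln\Phi(H^{-1}(a))\le(1+\epsilon_t)\,\Phi(-a)\qquad\text{for }a\ge t/4-\delta,$$

where $\epsilon_t\to0$ as $t\to\infty$.

Given $\mathbf z$ with all $a_i>t/4$, apply Proposition 5 to the events $\langle\mathbf G,-\mathbf u_i\rangle<a_i-\delta$ for the near sets. On their intersection, a near set contains $\mathbf z+\mathbf G$ only if $\mathbf G\in E_i$. By (8) and Jensen's inequality, the uncovered fraction is at least

$$e^{-(1+\epsilon_t)\lambda e^{4/t}}-\lambda e^{-t^2/4}-3m^{-1/3}\lambda e^{4tL}-\lambda\int_L^\infty\varphi(y)e^{4ty}dy.$$

Let $m\to\infty$, then $L\to\infty$, and then $t\to\infty$. ∎

## Appendix D

*Proof of Theorem 7:* The upper bounds are Proposition 4. For the lower bounds, consider a box of volume $M$ partitioned into at most $M$ cells $A_i$. All error terms below are uniform in $M$ and in the partition.

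(a) Discard null cells, and put

$$w_0=\omega_m^{-1/m},\qquad p_i=\frac{|A_i|}M,\qquad\chi_i=\frac{\omega_mw(A_i)^m}{|A_i|}\ge1.$$

Using $x^{1/m}\ge1+(\ln x)/m$ and $\sum p_i\ln(Mp_i)\ge0$, we obtain

$$\sum_ip_iw(A_i)\ge w_0\Big(1+\frac1m\sum_ip_i\ln\chi_i\Big).\tag{9}$$

We may assume that the left side is at most $w_0(1+1/m)$. By (1), the cells with $w(A_i)<(1-m^{-1/2})w_0$ have total probability at most $e^{-\sqrt m}$. It follows that the cells with $w(A_i)>2w_0$ have total probability $o(1)$.

Take any subfamily $I$, remove these large cells, and apply Proposition 6 with $w_i=\max\{w(A_i),w_0/2\}$. Taking the maximum adds at most $2^{-m}$ to $\lambda$. Thus, with a positive $\eta=o(1)$,

$$\sum_Ip_i\chi_i\ge-\ln\Big(1+\eta-\sum_Ip_i\Big).$$

Let $\chi$ be the nondecreasing quantile function of the $\chi_i$ under the weights $p_i$. Then $\int_0^x\chi\ge-\ln(1+\eta-x)$ at its breakpoints. The right side is convex, so the inequality holds for all $x\in[0,1]$.

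With $\chi_*(u)=1/(1+\eta-u)$, this gives $\int_0^x(\chi-\chi_*)\ge-\eta$ for all $x$. Since $1/\chi$ is nonincreasing and lies in $(0,1]$,

$$\int_0^1\ln\frac\chi{\chi_*}\ge\int_0^1\frac{\chi-\chi_*}\chi\ge-\eta.$$

Finally, $\int_0^1\ln\chi_*\to1$. Hence (9) gives $W_m\ge w_0(1+(1-o(1))/m)$, which proves (a).

(b) Write $\mathbf x=(y,\mathbf z)$ and $c_i=\mathrm E\,h_{A_i}(1,\Theta)$. Support functions are convex, so Jensen's inequality in $(V_1,V_2)$ shows that the cost of $\mathbf x\in A_i$ is at least $T=c_i-y$. Moreover, a nonempty slice $A_i^y$ at height $y$ satisfies $w(A_i^y)\le c_i-y$.

Let $\mathbf x$ be uniform in the box, and put $\Xi=(T/t_0)^n$. Fix $\xi>0$ and set $t=t_0\xi^{1/n}$. At height $y$, the points with $T\le t$ lie in the slices with $0\le c_i-y\le t$. By (1), each cell contributes volume at most $\omega_mt^n/n=\xi$ in total. Therefore $\Pr\{\Xi\le\xi\}\le\xi$.

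Now apply Proposition 6 at each height, with $w_i=\max\{c_i-y,t/2\}$. The average of $\lambda$ over the heights is at most $\xi(1+n2^{-m})$. By concavity,

$$\Pr\{\Xi\le\xi\}\le\min\{\xi,\ 1-e^{-\xi}+o(1)\}.$$

Fatou's lemma and dominated convergence give

$$\liminf\mathrm E\ln\Xi\ge\int_1^\infty\frac{e^{-\xi}}\xi\,d\xi-\int_0^1\frac{1-e^{-\xi}}\xi\,d\xi=-\gamma.$$

Since $\mathrm ET\ge t_0\exp(\mathrm E\ln\Xi/n)$, part (b) follows. ∎

## Appendix E

*Proof of Theorem 8:* Put $k=n+1$, and define

$$\tilde q=\frac{q\beta r}b,\qquad\zeta(r)=\frac{\omega_mJ(\pi_r)^n}{n\beta^m},\qquad\Pi=\frac12\Big(\frac nm\Big)^m\omega_mW_m^m,\qquad I=\int\tilde q^{\,m/k}(q\zeta)^{1/k}dr.$$

Then $\tilde q$ is a probability density, and (4) becomes

$$C^n=\nu^n\frac{n|\mathcal S|}{\omega_m}\,b^mI^k,\qquad e^{\Delta_n}=\frac{\Pi\,\big(\int\sqrt{q\alpha}\big)^2}{I^k}.\tag{10}$$

*Strict suboptimality.* Take products of intervals of length $\ell$ with a nearly optimal partition of $\mathbb R^m$ that has $\ell$ cells per unit volume. This gives $J(\pi_r)\le\alpha\ell/2+\beta W_m\ell^{-1/m}$. Optimizing over $\ell$ and using Proposition 4(a) yields

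$$0<\zeta\le\Pi\alpha\le2e.$$

Since $m+2=k$, Hölder's inequality gives $I^k\le\Pi(\int\sqrt{q\alpha})^2$. Equality would require $\tilde q$ to be proportional to $\sqrt{q\alpha}$. As $r\to0$, these functions have orders $r^{m+1}$ and $r^{m/2}$. Hence $0<\Delta_n<\infty$.

*The angular law.* Now fix $0<D<2$, and put

$$r_0=\sqrt{\frac{n(2+D)}4},\qquad\alpha_0=\sqrt{\frac D{2+D}},\qquad\sigma^2=\frac{1+D}{2(2+D)}.$$

Under $\pi_r$, the density of $U_1$ is proportional to $(1-u^2)^{(n-3)/2}e^{-sru}$. Its logarithm has second derivative at most $-(n-3)$. Integration by parts therefore gives

$$\mathrm E(U_1-u_*)^2\le\frac1{n-3},\tag{11}$$

where the mode $u_*$ solves $(n-3)u_*/(1-u_*^2)=-sr$.

On the window $|r-r_0|\le n^{1/4}$, we have $u_*\to-\alpha_0$ uniformly. Thus $-\mathrm EU_1\to\alpha_0$, $\alpha\to\alpha_0$ and $\beta r\sim\sqrt{n/2}$.

Since $\big|\|\mathbf U'\|-\sqrt{1-u_*^2}\big|=O(|U_1-u_*|)$, inequality (11) shows that $(U_1/\mathrm EU_1,\ \mathbf U'/\beta)$ is conical along every sequence of radii in the window. Theorem 7(b) and diagonal scaling give $\zeta\to e^{-\gamma}\alpha_0$ uniformly there.

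*The radial law.* By (3) and the central limit theorem, $\|\tilde{\mathbf X}\|-r_0$ converges in law to $N(0,\sigma^2)$. We denote the limiting density by $\varphi_\sigma$. Also, $q$ is proportional to $r^me^{-r^2}\int_{\mathcal S}e^{-sru_1}d\mathbf u$. By (11),

$$(\ln q)''=-\frac m{r^2}-2+s^2\operatorname{Var}_{\pi_r}U_1\le-2+\frac{nD}{n-3}<0$$

for large $n$.

Log-concave densities that converge weakly to a normal density converge pointwise and have a common exponential envelope [15, Proposition 2]. Thus $q(r_0+x)\to\varphi_\sigma(x)$ and $q(r_0+x)=O(e^{-c|x|})$. In particular,

$$\Big(\int\sqrt{q\alpha}\Big)^2\to2\sqrt{2\pi}\,\sigma\alpha_0.\tag{12}$$

The number $b$ is the mean distance of $\tilde{\mathbf X}$ from the line spanned by $\mathbf U$. By (3),

$$b=\frac{\Gamma(n/2)}{\Gamma(m/2)}=\sqrt{\frac m2}\Big(1-\frac1{4m}+O(m^{-2})\Big).\tag{13}$$

Hence $\tilde q/q\to1$ uniformly on the window, and $\tilde q=O((1+|r-r_0|)\,q)$ everywhere.

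*The limit.* With $y=q\zeta/\tilde q^2$, we have

$$k(I-1)=\int\tilde q\cdot k(y^{1/k}-1)\,dr.$$

The part outside the window tends to zero, by the exponential envelope and the bound $\tilde qy^{1/k}\le\tilde q+\sqrt{q\zeta}$.

Inside the window, $y$ is bounded away from zero, and $\ln y\le k(y^{1/k}-1)\le2\sqrt y$. The integrand is therefore $O(\tilde q+\sqrt q)$. Dominated convergence gives

$$k(I-1)\to\int\varphi_\sigma\ln\frac{e^{-\gamma}\alpha_0}{\varphi_\sigma},\qquad\text{so that}\qquad I^k\to e^{-\gamma}\alpha_0\sigma\sqrt{2\pi e}.\tag{14}$$

Theorem 7(a) gives $\Pi\to e^2/2$. Combining (10), (12) and (14),

$$e^{\Delta_n}\to\frac{e^{2+\gamma}}2\cdot\frac2{\sqrt e}=e^{3/2+\gamma}.$$

Finally, (13) gives $b^m\sim e^{-3/4}(n/2)^{m/2}$, and Stirling's formula gives $|\mathcal S|/\omega_m\sim\sqrt{2\pi n}$. Substituting these and (14) into (10) proves (5). ∎

## Appendix F

*Proof of Theorem 9:* (a) Apply Proposition 1 and (6) to the enclosing thick cap. The shape term becomes $r\beta(r)\theta(1+o(1))$. Since $\Omega(\theta)\sim\omega_m\theta^m/|\mathcal S|$, the argument of Appendix B applies with $(\vartheta/\omega_m)^{1/m}$ in place of $W_m$. The equality follows from (4), and the inequality from Proposition 4(a).

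(b) The gain has density $f(r)\propto r^me^{-r^2/2}$. For a scalar density with a finite moment of order greater than two, the empirical distribution of the mean-square optimal levels converges weakly to the density proportional to $f^{1/3}$ [6, Theorem 7.5].

The gain cells are intervals containing their levels. Hence $(\lambda_n+o(1))M_G$ of them meet $\mathcal I_0=[r_0-1,r_0+1]$, where

$$\lambda_n=\frac{\int_{\mathcal I_0}f^{1/3}}{\int_0^\infty f^{1/3}}=\exp\Big(-\frac n6(\varrho-1-\ln\varrho)+o(n)\Big)$$

by Stirling's formula.

In deriving (7), keep only the part of the gain term that comes from $\mathcal I_0$. This replaces $A_G$ by $A_G(\mathcal I_0)/\lambda_n$, so

$$\Big(\frac{C_{LM}}{C_{SG}}\Big)^n\ge\frac{A_G(\mathcal I_0)}{\lambda_nA_G}.$$

By Appendix E, $A_G(\mathcal I_0)/A_G$ has a positive limit. Taking logarithms completes the proof. ∎

## References

[1] A. Ingber, T. Courtade and T. Weissman, "Compression for quadratic similarity queries," arXiv:1307.6609.

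[2] F. Steiner, S. Dempfle, A. Ingber and T. Weissman, "Compression for quadratic similarity queries: Finite blocklength and practical schemes," arXiv:1404.5173.

[3] H. Wu and M. Flierl, "Transform-based compression for quadratic similarity queries," *Proc. Asilomar Conf.*, 2017.

[4] J. Hamkins and K. Zeger, "Gaussian source coding with spherical codes," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] P. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[6] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[7] J. Bucklew and N. Gallagher, "Two-dimensional quantization of bivariate circularly symmetric densities," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[8] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," *Proc. FOCS*, 1998.

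[9] P. Erdős, L. Few and C. A. Rogers, "The amount of overlapping in partial coverings of space by equal spheres," *Mathematika*, vol. 11, 1964.

[10] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607.

[11] S. Szarek and E. Werner, "A nonsymmetric correlation inequality for Gaussian measure," *J. Multivariate Anal.*, vol. 68, 1999.

[12] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, vol. 33, 2005.

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[14] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[15] M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Stat.*, vol. 4, 2010.
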